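\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{var}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Heteroskedasticity and the Information in\\ Pairwise-Median Exogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
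\maketitle

\begin{abstract}
\noindent
This paper determines how much can be learnt about regression slopes from the exogeneity condition of Tsyawo and Soale that gives the difference of two disturbances a zero conditional median. The answer is discontinuous in the data-generating process. Under independence, the efficiency bound is the variance of the Wilcoxon estimator, whatever the error density. Arbitrarily close to independence, the same condition can be as informative as independence itself. For normal, logistic or Student disturbances with continuously varying scale, it is as informative as knowledge of the error law in exactly those directions in which the covariates are mean-independent of the scale. When the heteroskedasticity has size $\gamma_n\to0$, the exact local minimax variance is an explicit step function, with steps at $\gamma_n=n^{-1/2},n^{-1/4},n^{-1/6},\ldots$ A single estimator attains every step. The distance covariance estimator, for which the condition was introduced, can be inconsistent under it in every design outside an exactly characterised discrete class.

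\medskip
\noindent\textit{Keywords:} adaptive estimation, distance covariance, heteroskedasticity, local minimax risk, $U$-statistics

\noindent\textit{JEL classification: C13, C14, C26}
\end{abstract}

\section{Introduction}

Regression analysis rests on a restriction linking the disturbance $U$ to covariates $X$ and instruments $Z$, and the choice of restriction trades robustness for precision. If $U$ is independent of $X$, slopes can be estimated as accurately as if the density of $U$ were known, but heteroskedasticity is excluded. Conditional mean and median restrictions admit heteroskedasticity and give up this accuracy. In their study of the Minimum Dependence (MDep) estimator, \citet{TS} (TS hereafter) propose a restriction of a different kind. Their \emph{Exogeneity II} requires of two independent observations that
\[
\mathrm{med}\big[U-U^\dagger\mid X,Z,X^\dagger,Z^\dagger\big]=0\quad a.s.
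\]
It holds under independence and under conditional symmetry, and it involves no moment of $U$. This paper asks how much information it carries. The condition imposes a single equation per pair of covariate values, so one might expect it to behave like a median restriction. In fact, its strength depends sharply on the heteroskedasticity it was designed to tolerate.

There are four findings. (1) At an independent law, the condition delivers exactly the Wilcoxon information. At arbitrarily close laws it can deliver the information in full independence (Theorem~\ref{th:env}). (2) For a class of scale models including the normal, logistic and Student families, it permits adaptive estimation in a direction $\tau$ if and only if $X\tau$ is mean-independent of the scale (Theorem~\ref{th:adapt}). This covers the coefficient on a randomised treatment. (3) The main result resolves the transition. If the log-scale is $\gamma_nT$ with $\gamma_n\to0$, one new score function becomes usable each time $\gamma_n$ passes a threshold $n^{-1/(2k)}$. Theorem~\ref{th:stair} gives the exact minimax variance on every step, and one estimator attains it without knowledge of $\gamma_n$, $T$ or the error density. (4) The MDep itself does not exploit the condition. Contrary to Theorem~1 of TS, Exogeneity~II guarantees that the MDep criterion is minimised at the true slope only in certain designs where $X$ is a discrete function of $Z$ (Theorem~\ref{th:mdep}).

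In (2) and (3), the scale model describes only the point at which precision is evaluated. The analyst assumes neither symmetry nor a scale structure, and the estimator remains correctly centred at the nearby skewed laws that satisfy Exogeneity~II.

Section~\ref{s:lit} reviews related work, and Section~\ref{s:est} sets out the model and the estimator. Section~\ref{s:th} states the results, Section~\ref{s:num} evaluates them for familiar densities, and Section~\ref{s:con} concludes. The Appendix contains the proofs.

\paragraph*{Notation:} As in TS, $\xi^\dagger$ is an independent copy of $\xi$, $\widetilde\xi:=\xi-\xi^\dagger$, $\widetilde\xi_{ij}:=\xi_i-\xi_j$, and $\E_n$ averages over observations or over ordered pairs of distinct observations. Here $\sgn(0):=0$, a prime is a derivative, $\top$ is a transpose, and $\preceq$ is the positive semi-definite order. The Euclidean (or operator) norm is $\|\cdot\|$, the $L^2$ norm is $\|\cdot\|_2$, and $d_H$ is the Hellinger distance. For functions $b$ and $c$, put $(b\wedge c)(v,v^\dagger):=b(v)c(v^\dagger)-c(v)b(v^\dagger)$.

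\section{Related Literature}\label{s:lit}

Efficiency bounds are known under conditional mean restrictions \citep{Ch}, conditional quantile restrictions \citep{NP}, and independence restrictions \citep{Po}. Adaptive estimation is possible when independence or symmetry is \emph{assumed} \citep{Bi,Ma,Ne}. Heteroskedasticity can also be used to improve on least squares \citep{Cr} or to secure identification \citep{Le}. Those gains fade with the heteroskedasticity, whereas the gain studied here does not.

Estimation from signs of pairwise differences goes back to \citet{HL} and \citet{Ja}; see \citet{HP} for its econometric development. \citet{BH} observe that pairwise Mann--Whitney comparisons contain information that the joint ranking omits. The closest work on efficiency concerns probabilistic index models \citep{Th}, which parametrise $\mathbb{P}(Y<Y^\dagger\mid X,X^\dagger)$. For these, \citet{Ve} derive the class of asymptotically normal estimators and identify a locally efficient member. The projection formula for a fixed law (Proposition~\ref{p:fixed}) is what their theory leads one to expect. It serves here as a tool, and its proof adapts the discretisation of \citet{Ch}. The contribution of this paper is the behaviour of the information \emph{across} laws, and the minimax theory along drifting sequences, where a fixed-law bound gives the wrong answer. The discontinuity, the criterion for adaptation and the step function appear to be new.

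The estimator uses the ridge weighting of \citet{CF}. Moment conditions with nearly singular variance also arise in \citet{AG}, who construct tests that are robust to them. Here the nearly singular directions carry the entire efficiency gain, so the ridge parameter has to be taken almost as small as $1/n$. Finally, Theorem~\ref{th:mdep} is related to the finding of \citet{Me} that minimising residual dependence can select the wrong causal order when only mean independence holds.

\section{The Pairwise-Median Estimator}\label{s:est}

This section gives two examples, defines the model and its information, and describes the estimator.

\subsection{Motivating examples}

Let $Y=X\theta_o+U$, where $X$ is a row vector in $\R^p$ without a constant, and let $U(\theta):=Y-X\theta$. The population MDep criterion is
\[
Q(\theta):=\E\big[h(Z,Z^\dagger)\big(|\widetilde U(\theta)|-|\widetilde U|\big)\big],
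\]
where $h(z,z^\dagger):=\|z-z^\dagger\|-\E\|z-Z\|-\E\|z^\dagger-Z\|+\E\|\widetilde Z\|$.

\begin{example}[The true slope as a local maximum]\label{ex:max}
Let $Z\sim\mathrm{Ber}(1/2)$, $X=Z+\xi$ and $U=(1+3Z)\epsilon$, with $\xi,\epsilon$ standard normal and $Z,\xi,\epsilon$ independent. The instrument is strong and Exogeneity~II holds. However, by \eqref{e:hess} below,
\[
\lim_{t\to0}\frac{Q(\theta_o+t)}{t^2}=\frac1{4\sqrt{2\pi}}\Big(\frac3{\sqrt{17}}-\frac5{\sqrt{32}}\Big)<0 .
\]
\end{example}

\begin{example}[Why heteroskedasticity helps]\label{ex:cauchy}
Let $X$ be a randomised treatment, $T$ a binary characteristic, and $U=e^{\gamma T}\epsilon$, where $\epsilon$ is Cauchy with density $f$ and distribution function $G+1/2$. Ranking all units against the group $T=0$ gives the moment $(X-\E X)G(U)$. Ranking them against the group $T=1$ gives $(X-\E X)G(e^{-\gamma}U)$. As $\gamma\to0$, the difference divided by $\gamma$ tends to $(X-\E X)Uf(U)$, a multiple of the Cauchy likelihood score. Information depends on the span of the moments, so the condition is almost as informative as the likelihood for small $\gamma\ne0$. At $\gamma=0$ the second moment disappears.
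\end{example}

\subsection{Model specification}

Write $S:=[X,Z]$, and let $V$ stand for either $S$ or $Z$. The \emph{pairwise-median condition} is
\begin{equation}\label{e:PM}
\E\big[\sgn(\widetilde U)\mid V,V^\dagger\big]=0\quad a.s.
\end{equation}
For $V=S$ and continuous disturbances, this is Exogeneity~II. For $V=Z$ it allows endogenous covariates, and it follows from either Exogeneity~II or $U\ind Z$, which is Exogeneity~I of TS.

Let $\mathcal P_B$ be the set of laws $P$ of $(S,U)$ such that \eqref{e:PM} holds, $\|X\|\le B$, and $U$ given $S=s$ has a positive, absolutely continuous density $f_s$ with $\int f_s'^2/f_s\le B$. Let $\mu$ be the law of $V$ and $G_v(u):=P(U\le u\mid V=v)-1/2$. For a bounded antisymmetric kernel $a$, the moment $a(V,V^\dagger)\sgn(\widetilde U)/4$ has influence function
\[
\psi_a(v,u):=\int a(v,v^\dagger)\,G_{v^\dagger}(u)\,d\mu(v^\dagger).
\]

\begin{definition}
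Let $\M$ be the closure of $\{\psi_a\}$ in $L^2(P)$, let $\Pi$ be the projection on $\M$, and let $\ell:=-X^\top f_S'(U)/f_S(U)$. The pairwise-median information is $\I(P):=\E[(\Pi\ell)(\Pi\ell)^\top]$.
\end{definition}

\noindent Integration by parts gives
\begin{equation}\label{e:jac}
\E[\psi_a\ell]=\tfrac12\E\big[a(V,V^\dagger)\,\kappa\,\widetilde X^\top\big],\qquad \kappa:=\int f_Sf_{S^\dagger}.
\end{equation}

\subsection{Estimation}

Let $\mathcal B$ be the space of polynomials in the coordinates of $\arctan(v)$. It is dense in $L^2(\mu)$ for every $\mu$. List the kernels $b\wedge c$, over unordered pairs of distinct monomials, as $a_1,a_2,\ldots$, rescaled so that $\sum_i\sup|a_i|^2\le1$. Choose a dimension $d=d_n$ and a ridge parameter $\lambda=\lambda_n$, and put
\[
\ba:=(a_1,\ldots,a_d)^\top,\qquad \widehat m(\theta):=\tfrac14\E_n\big[\ba(V_i,V_j)\sgn\widetilde U_{ij}(\theta)\big].
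\]
Let $\check\theta$ minimise $\|\widehat m\|$ over the grid $\Theta\cap n^{-1/2}\mathbb Z^p$, where $\Theta$ is the parameter space. Let $\widehat D$ have $k$th column $-\sqrt n\{\widehat m(\check\theta+n^{-1/2}\mathbf e_k)-\widehat m(\check\theta)\}$, with $\mathbf e_k$ the $k$th unit vector, and set
\[
\widehat\Psi_i:=\frac1{2(n-1)}\sum_{j\ne i}\ba(V_i,V_j)\sgn\widetilde U_{ij}(\check\theta),\qquad \widehat\Sigma:=\E_n\big[\widehat\Psi_i\widehat\Psi_i^\top\big].
\]
The estimator is
\begin{equation}\label{e:est}
\widehat\theta_n:=\check\theta+\widehat\I_n^{-1}\widehat D^\top(\widehat\Sigma+\lambda\mathrm I)^{-1}\widehat m(\check\theta),\qquad
\widehat\I_n:=\widehat D^\top(\widehat\Sigma+\lambda\mathrm I)^{-1}\widehat D,
\end{equation}
with $\widehat\theta_n:=\check\theta$ if $\widehat\I_n$ is singular. It involves no estimate of a scale function or of a conditional density.

\section{Asymptotic Theory}\label{s:th}

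\subsection{Regularity conditions}

Observations are $i.i.d.$ throughout, with a law that may depend on $n$.

\begin{assumption}[Regularity]\label{a:reg}
$\Theta$ is compact, $\theta_o$ is interior to it, and $P\in\mathcal P_{B_0}$ for some $B_0<B$.
\end{assumption}

\begin{assumption}[Identification]\label{a:id}
$\I(P)$ is non-singular, and $U(\theta)$ violates \eqref{e:PM} for every $\theta\in\Theta\setminus\{\theta_o\}$.
\end{assumption}

\begin{assumption}[Tuning]\label{a:tune}
$d_n\to\infty$, $\lambda_n\to0$, and $n\lambda_n/d_n^2\to\infty$.
\end{assumption}

No moment of $U$ or $Z$ is required. When $V=S$, Assumption~\ref{a:id} holds as soon as $\var(X)$ is non-singular. Indeed, the kernel $a=\widetilde X\tau$ in \eqref{e:jac} gives $\E[\psi_a\tau^\top\ell]>0$ for $\tau\neq0$, and $\E[\sgn\widetilde U(\theta)\mid S,S^\dagger]$ has the sign of $\widetilde X(\theta_o-\theta)$. When $V=Z$, it is a relevance condition, under which \eqref{e:est} is valid with either exogeneity condition of TS.

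\subsection{Identification by the MDep criterion}

The first result explains why an estimator other than the MDep is needed.

\begin{theorem}\label{th:mdep}
Fix a law of $S$ with $\E[\|X\|^4+\|Z\|^2]<\infty$ under which no $X\tau$, $\tau\ne0$, is independent of $Z$. Consider the condition
\begin{equation}\label{e:obtuse}
h(z_1,z_2)\ge0\quad\text{for all support points }(x_1,z_1),(x_2,z_2)\text{ with }x_1\ne x_2 .
\end{equation}
\begin{enumerate}[(a)]
\item If \eqref{e:obtuse} holds, then $\theta_o$ uniquely minimises $Q$ for every disturbance that satisfies Exogeneity~II and has positive conditional densities. Moreover, $X$ is then a locally constant function of $Z$.
\item If \eqref{e:obtuse} fails, there is a disturbance $U\mid S\sim\mathcal N(0,\sigma^2(S))$, with $\sigma$ taking at most two values, for which $\theta_o$ is a strict local maximum of $Q$ along some line.
\end{enumerate}
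\end{theorem}

In case (b), uniform convergence of the sample criterion (TS, Lemma~B.1) makes the MDep inconsistent for an interior $\theta_o$. This case includes every design with a continuous covariate. In case (a), Exogeneity~I implies Exogeneity~II, so the two conditions are nested. The step that fails in the proof of TS's Lemma~A.3 is the appeal to non-negativity of the distance covariance conditionally on an event involving both observations. Given such an event, the observations need not be independent.

\subsection{Asymptotic normality}

For a law $P_n$, let $\Psi:=(\psi_{a_1},\ldots,\psi_{a_d})^\top$, $\Sigma:=\E[\Psi\Psi^\top]$, $D:=\E[\Psi\ell^\top]$, and
\[
\I_n:=D^\top(\Sigma+\lambda\mathrm I)^{-1}D .
\]

\begin{theorem}\label{th:norm}
Suppose Assumptions~\ref{a:reg}--\ref{a:tune} hold. Let the $n$th sample be drawn under $(\theta_n,P_n)\in\Theta\times\mathcal P_B$, where $\theta_n\to\theta_o$ and $d_H(P_n,P)\to0$. Then:
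\begin{enumerate}[(a)]
\item $\widehat\I_n-\I_n\xrightarrow{p}0$ and $\sqrt n(\widehat\theta_n-\theta_n)=\I_n^{-1}D^\top(\Sigma+\lambda\mathrm I)^{-1}\sqrt n\,\E_n[\Psi]+o_p(1)$;
\item every subsequence has a further subsequence along which $\I_n\to\I_\infty\succeq\I(P)$ and $\sqrt n(\widehat\theta_n-\theta_n)\xrightarrow{d}\mathcal N(0,\Xi)$ with $\Xi\preceq\I_\infty^{-1}$.
\end{enumerate}
\end{theorem}

No condition is placed on the rank or the eigenvalues of $\Sigma$. Wald intervals based on $\widehat\I_n^{-1}$ therefore have at least nominal asymptotic coverage along every such sequence.

To discuss optimality, fix a contrast $c\in\R^p\setminus\{0\}$ and a bounded, continuous, even loss $L\ge0$ that is non-decreasing on $[0,\infty)$. For an estimator $\vartheta$, define
\[
R_n(\vartheta;P,r):=\sup\Big\{\E_{\theta,P^*}L\big(\sqrt n\,c^\top(\vartheta-\theta)\big):\ (\theta,P^*)\in\Theta\times\mathcal P_B,\ \|\theta-\theta_o\|+d_H(P^*,P)\le r\Big\},
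\]
and let $\mathcal R(\I):=\E L\big(\mathcal N(0,c^\top\I^{-1}c)\big)$. The next result confirms that $\I(P)^{-1}$ is the efficiency bound at a fixed law.

\begin{proposition}\label{p:fixed}
Under Assumptions~\ref{a:reg}--\ref{a:tune},
\[
\lim_{r\downarrow0}\liminf_{n\to\infty}\inf_\vartheta R_n(\vartheta;P,r)=\lim_{r\downarrow0}\limsup_{n\to\infty}R_n(\widehat\theta_n;P,r)=\mathcal R\big(\I(P)\big).
\]
\end{proposition}

\subsection{Information at and near independence}

Suppose $U\ind V$ under $P$. An analyst who assumes this independence has efficient score $\ell_{\rm ind}:=\E[\ell\mid V,U]-\E[\ell\mid U]$ and information $\I_{\rm ind}:=\E[\ell_{\rm ind}\ell_{\rm ind}^\top]$. Say that laws $P_j$ satisfying \eqref{e:PM} \emph{approach $P$ smoothly} if $dP_j/dP=1+r_j(V,U)$, with $\E[r_j\mid V]=0$ and $\sup|r_j|+\sup|\partial_ur_j|\to0$. The score $\ell$ then converges uniformly, so no information is created by roughening the density.

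\begin{theorem}\label{th:env}
Suppose $P\in\mathcal P_B$ and $U\ind V$, and let $f$ be the density of $U$.
\begin{enumerate}[(a)]
\item $\I(P)=12\var\big(\E[Xf(U)\mid V]\big)$.
\item If $P_j$ approaches $P$ smoothly, every limit point of $\I(P_j)$ lies between $\I(P)$ and $\I_{\rm ind}$.
\item If $V$ has infinite support, then $\I(P_j)\to\I_{\rm ind}$ for some smooth approach.
\end{enumerate}
\end{theorem}

For $V=S$, the two ends are $12(\int f^2)^2\var(X)$ and $I_f\var(X)$, where $I_f:=\int f'^2/f$. The first is the inverse asymptotic variance of the Wilcoxon estimator of \citet{Ja}. At independent laws, that estimator is thus efficient under Exogeneity~II for every $f$, just as least squares is under a mean restriction. The two ends coincide only when $f$ is logistic. For $V=Z$, the lower end can be zero while the upper end is positive definite.

\subsection{Adaptation under scale heterogeneity}

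The perturbation in Theorem~\ref{th:env}(c) is tailored to $f$. Ordinary heteroskedasticity has the same effect.

\begin{assumption}[Scale heterogeneity]\label{a:scale}
$V=S$, $X$ is bounded, and $\var(X)$ is non-singular. Under $P_\gamma$, $U=\sigma\epsilon$ with $\sigma=e^{\gamma T}$, where $T$ is a bounded function of $S$ with infinite support and $\epsilon\ind S$. The density $f$ of $\epsilon$ is even, positive and infinitely differentiable, and:
\begin{enumerate}[(a)]
\item $I_f<\infty$, and $\varphi:=-f'/f$ satisfies $\sup_{u\neq0}|\varphi(u)/u|<\infty$;
\item $G(u):=\int_0^uf$ extends from $(0,\infty)$ to a bounded holomorphic function on some sector $|\arg z|<\alpha$.
\end{enumerate}
\end{assumption}

The normal, logistic and all Student densities qualify. If $f$ and $\sigma(\cdot)$ were known, and an intercept were the only nuisance parameter, the information would be
\[
\I^*_\gamma:=I_f\,\E\big[\sigma^{-2}(X-\bar X)^\top(X-\bar X)\big],\qquad \bar X:=\E[\sigma^{-2}X]/\E[\sigma^{-2}].
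\]

\begin{theorem}\label{th:adapt}
Suppose Assumption~\ref{a:scale} holds and $\gamma\ne0$. Then $\I^*_\gamma-\I(P_\gamma)$ is positive semi-definite, with null space $\{\tau:\E[X\tau\mid T]\text{ is constant}\}$.
\end{theorem}

For example, if $X_1$ is independent of $T$ and the other covariates jointly, its coefficient is estimated with the parametric variance $\{I_f\,\E[\sigma^{-2}]\var(X_1)\}^{-1}$. If $T$ is a linear index in $X$ and $\E[X\mid T]$ is affine, as for elliptical covariates, then the loss of information has rank one.

\subsection{Vanishing heteroskedasticity}

Theorem~\ref{th:adapt} holds for every $\gamma\ne0$, yet $n$ observations cannot distinguish $\gamma=o(n^{-1/2})$ from zero. The main result determines how much of the gain is available at a given sample size. Define
\[
e_k:=\Big(u\frac{d}{du}\Big)^kG,\qquad\text{so that}\quad e_0=G,\quad e_1=uf,\quad e_2=uf+u^2f',\ \ldots
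\]
Let $\iota_k$ be the squared norm in $L^2(f)$ of the projection of $\varphi$ on the span of $e_0,\ldots,e_k$, with $\iota_{-1}:=0$. Thus $12(\int f^2)^2=\iota_0\le\iota_1\le\cdots\le I_f$. Let $X_{(k)}$ be the residual from the population regression of $X$ on $1,T,\ldots,T^k$, and put
\begin{equation}\label{e:stair}
\I^{[J]}:=\sum_{k=0}^J(\iota_k-\iota_{k-1})\,\E\big[X_{(k)}^\top X_{(k)}\big].
\end{equation}

\begin{theorem}\label{th:stair}
Suppose Assumption~\ref{a:scale} holds, and Assumption~\ref{a:reg} holds at $P_0$. Let $0<\gamma_n\to0$, and let the integer $J\ge0$ satisfy
\[
\sqrt n\,\gamma_n^J\to\infty\qquad\text{and}\qquad\sqrt n\,\gamma_n^{J+1}=O(1).
\]
\begin{enumerate}[(a)]
\item $\displaystyle\lim_{M\to\infty}\liminf_{n\to\infty}\inf_\vartheta R_n\big(\vartheta;P_{\gamma_n},M/\sqrt n\big)=\mathcal R\big(\I^{[J]}\big)$.
\item If Assumption~\ref{a:tune} holds and $\lambda_n=o(\gamma_n^{2J})$, then for every $M$,
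\[
\limsup_{n\to\infty}R_n\big(\widehat\theta_n;P_{\gamma_n},M/\sqrt n\big)\le\mathcal R\big(\I^{[J]}\big).
\]
\end{enumerate}
In particular, the single choice $d_n=\lceil\log n\rceil$, $\lambda_n=d_n^3/n$ is locally asymptotically minimax along $\gamma_n=n^{-\beta}$ for every $\beta>0$, with $J=\lceil1/(2\beta)\rceil-1$.
\end{theorem}

If $\E[X\mid T]$ is constant, then $\I^{[J]}=\iota_J\var(X)$. If $X=T$, then $\I^{[J]}=\iota_0\var(X)$ for all $J$, and nothing is gained. In between, a covariate equal to the $j$th orthonormal polynomial in $T$ has information $\iota_{\min\{J,j-1\}}$.

The thresholds have a simple source. Extracting $e_k$ as in Example~\ref{ex:cauchy} requires a $k$th difference across reference groups, and hence weights of order $\gamma_n^{-k}$. These weights multiply the degenerate part of a $U$-statistic, which has order $1/n$. The product is negligible relative to $n^{-1/2}$ exactly when $\sqrt n\gamma_n^k\to\infty$. Part (a) shows that no other method escapes this limit.

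\section{Numerical Illustrations}\label{s:num}

Table~\ref{t:1} reports $\iota_J/I_f$, the attainable efficiency relative to maximum likelihood when $\E[X\mid T]$ is constant. The entries are evaluated from closed-form integrals.

\begin{table}[ht]
\centering
\caption{Attainable efficiency when $\gamma_n=n^{-\beta}$}\label{t:1}
\begin{tabular}{lccc}
\toprule
Density & $\beta\ge1/2$ \ ($J=0$) & $1/4\le\beta<1/2$ \ ($J=1$) & $\beta\downarrow0$\\
\midrule
Logistic & 1 & 1 & 1\\
Normal & 0.955 & 0.994 & 1\\
Student $t_2$ & 0.867 & 0.994 & 1\\
Cauchy & 0.608 & 1 & 1\\
\bottomrule
\end{tabular}
\end{table}

For the Cauchy density, $\varphi=2\pi e_1$. There is a single step, and any heteroskedasticity of larger order than $n^{-1/2}$ multiplies the information by $\pi^2/6$. For the normal density, $e_1,e_2,\ldots$ span the odd polynomials times $f$, which are dense among odd functions in $L^2(f)$. Hence $\iota_J\to I_f$. Each $e_k$ is bounded while $\varphi$ is not, so there are infinitely many steps. For the $t_2$ density, $w=2G(\epsilon)$ is uniform on $(-1,1)$, $\varphi=3w\sqrt{(1-w^2)/2}$, and $e_0,\ldots,e_J$ span the odd polynomials in $w$ of degree at most $2J+1$. The steps are then the squared Legendre coefficients of $\varphi$.

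\section{Conclusion}\label{s:con}

The pairwise-median condition has no fixed place between a location restriction and full independence. Its information equals that of the Wilcoxon estimator at independent laws, and it can reach the parametric level under arbitrarily slight heteroskedasticity. The transition takes the form of the step function \eqref{e:stair}, which one feasible estimator attains. The MDep is not generally consistent under the condition.

The efficiency results are first-order asymptotic and concern linear models with bounded covariates. The step function is derived around symmetric scale families. Its analogue around other families, and the finite-sample choice of $(d_n,\lambda_n)$, are not addressed here.

\newpage
\appendix
\begin{center}\LARGE\bf Appendix\end{center}

Below, $C$ is a constant that does not depend on $n$ or $d$. For integrable $f$ and $g$, define the antisymmetric form
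\[
\omega(f,g):=\iint\sgn(u-w)f(u)g(w)\,du\,dw .
\]
Condition \eqref{e:PM} says that $\omega$ vanishes on almost every pair of conditional densities of $U$ given $V$. One has $\omega(f,g)=2\int fG$ if $g$ is a density with distribution function $G+1/2$, and also if $\int g=0$ and $G(u)=\int_{-\infty}^ug$. Four standard facts are used.

\begin{enumerate}[label=(F\arabic*)]
\item On $\mathcal P_B$, $\sup f_s\le\int|f_s'|\le\sqrt B$ and $\E[\psi_a\mid V]=0$. Also $\psi_a(v,u)=\frac12\E[a(v,V)\sgn(u-U)]$, so replacing $P$ by $P^*$ changes $\psi_a$ by at most $C\sup|a|\,d_H(P,P^*)$ uniformly.
\item $\tau^\top\I(P)\tau=\sup_a\{2\E[\psi_a\tau^\top\ell]-\E\psi_a^2\}$. Likewise, under $P_n$,
\[
\tau^\top\I_n\tau=\max_{w\in\R^d}\big\{2\E[(w^\top\Psi)(\tau^\top\ell)]-\E(w^\top\Psi)^2-\lambda\|w\|^2\big\}.
\]
\item A dense linear subspace of a Hilbert space meets every closed affine subspace of finite codimension in a dense subset of it. Indeed, it contains a basis dual to the constraints, with which any approximation can be corrected.
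\item (Local asymptotic minimax theorem; \citealp[Theorem~3.11.5]{VW}.) Let experiments $\mathbb Q_{n,t}$, $t\in\R$, have slope $\theta_o+t\tau/\sqrt n$. Suppose $\log(d\mathbb Q_{n,t}/d\mathbb Q_{n,0})=t\Delta_n-t^2i/2+o_p(1)$ and $\Delta_n\xrightarrow{d}\mathcal N(0,i)$ under $\mathbb Q_{n,0}$. For any estimators, the supremum over finite sets of $t$ of the lower limit of the maximal risk is then at least $\E L(\mathcal N(0,(c^\top\tau)^2/\bar\imath))$ for every $\bar\imath>i$. (To cover $i=0$, add an independent $\mathcal N(t\sqrt{\bar\imath-i},1)$ observation.)
\end{enumerate}

\section{Proof of Theorem~\ref{th:mdep}}

The function $h$ is continuous. Moreover, $h(z,z)=\E[\|\widetilde Z\|-\|Z-z\|-\|Z^\dagger-z\|]<0$, because the integrand is non-positive, and it is negative when $Z$ and $Z^\dagger$ are both close to a support point other than $z$. Next,
\[
Q(\theta_o+\delta)=\E\big[h(Z,Z^\dagger)\Delta(\widetilde X\delta)\big],\qquad \Delta(b):=\int_0^b\big\{2\mathbb P(\widetilde U\le t\mid S,S^\dagger)-1\big\}\,dt .
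\]

\textbf{Part (a):} Here $\Delta(b)>0$ for $b\ne0$, so the integrand of $Q$ is non-negative by \eqref{e:obtuse}. For $\delta\ne0$, $\E[h(Z,Z^\dagger)|\widetilde X\delta|]$ is the squared distance covariance of $X\delta$ and $Z$, which is positive for dependent variables \citep{SRB}. Hence $\{h>0,\widetilde X\delta\ne0\}$ has positive probability, and $Q(\theta_o+\delta)>0$. Finally, each $z$ has a neighbourhood $O$ with $h<0$ on $O\times O$. By \eqref{e:obtuse}, all support points with instrument value in $O$ share the same $x$.

\textbf{Part (b):} Take support points with $h(z_1,z_2)<0$ and a vector $\tau$ with $(x_1-x_2)\tau\ne0$. Let $O$ be the union of two balls around these points, small enough that $h<0$ on $O\times O$. Set $\sigma=1$ on $O$ and $\sigma=M\ge1$ elsewhere. Since $|\Delta(b)|\le b^2$, dominated convergence gives
\begin{equation}\label{e:hess}
\lim_{t\to0}\frac{Q(\theta_o+t\tau)}{t^2}=\E\bigg[\frac{h(Z,Z^\dagger)(\widetilde X\tau)^2}{\sqrt{2\pi\{\sigma^2(S)+\sigma^2(S^\dagger)\}}}\bigg].
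\end{equation}
As $M\to\infty$, this tends to $(4\pi)^{-1/2}\E[h(Z,Z^\dagger)(\widetilde X\tau)^2;\ S,S^\dagger\in O]<0$. \qed

\section{Proof of Theorem~\ref{th:norm}}

Expectations are taken under $(\theta_n,P_n)$ unless stated otherwise, and $m:=\E\widehat m$.

\begin{lemma}\label{l:pilot}
$\check\theta-\theta_n=O_p(n^{-1/2})$, and $\liminf\tau^\top\I_n\tau\ge\tau^\top\I(P)\tau$ for every $\tau$.
\end{lemma}

\begin{proof}
By (F1), the density of $\widetilde U$ given $(S,S^\dagger)$ is bounded by $\sqrt B$ and is $B$-Lipschitz. It equals $\kappa$ at zero. Since $\|\ba\|\le1$, \eqref{e:PM} and \eqref{e:jac} show that $m$ is Lipschitz and
\begin{equation}\label{e:quad}
\|m(\theta_n+\delta)+D\delta\|\le C\|\delta\|^2 .
\end{equation}
Each fixed coordinate of $m(\theta_n+\cdot)$ converges uniformly to its counterpart under $P$. By \eqref{e:quad}, each fixed row of $D$ therefore converges, and by (F1) so does each entry of $\Sigma$. The $a_i$ span a dense subspace of the antisymmetric kernels in $L^2(\mu\otimes\mu)$, and $\|\psi_a\|_2\le\|a\|_2$. Taking a fixed, finitely supported $w$ in (F2) proves the second claim.

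By this density and Assumption~\ref{a:id}, finitely many rows of $D$ have rank $p$ under $P$. By compactness, outside any neighbourhood of $\theta_o$, finitely many coordinates of $m$ under $P$ have norm bounded away from zero. With \eqref{e:quad} and the convergence just noted, this gives $\|m(\theta)\|\ge\|\theta-\theta_n\|/C$ on $\Theta$ for large $n$.

A $U$-statistic of order two is an average of means of $\lfloor n/2\rfloor$ independent terms, and $\sgn(\widetilde Y-\widetilde X\theta)$ is a difference of indicators of half-spaces. The maximal inequality for VC classes \citep[Theorem~2.14.1]{VW} thus yields $\E\sup_\theta|\widehat m_i-m_i|^2\le C\sup|a_i|^2/n$. Summing over $i$ gives $\sup_\theta\|\widehat m-m\|=O_p(n^{-1/2})$. Comparing $\check\theta$ with the grid point nearest to $\theta_n$ proves the first claim.
\end{proof}

\begin{lemma}\label{l:exp}
The following hold:
\begin{gather*}
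\widehat D-D=O_p(n^{-1/2}),\qquad \E_n\|\widehat\Psi_i-\Psi(V_i,U_i)\|^2=O_p(n^{-1}),\\
\widehat m(\check\theta)+\widehat D(\check\theta-\theta_n)=\E_n[\Psi]+O_p(n^{-1}).
\end{gather*}
\end{lemma}

\begin{proof}
A ball of radius $M/\sqrt n$ contains a bounded number of grid points. By Lemma~\ref{l:pilot}, it is therefore enough to treat a non-random $\theta=\theta_n+\delta$ with $\delta=O(n^{-1/2})$ in place of $\check\theta$. Let
\[
\Psi_\delta:=\tfrac12\E\big[\ba(V,V^\dagger)\sgn(\widetilde U-\widetilde X\delta)\mid S,U\big].
\]
Then $\Psi_0=\Psi$, and $\|\Psi_\delta-\Psi\|\le C\|\delta\|$ because $X$ and the densities are bounded. In Hoeffding's decomposition of $\widehat m(\theta)$, the degenerate part has mean squared norm at most $C/n^2$. Using \eqref{e:quad},
\[
\widehat m(\theta)=m(\theta)+(\E_n-\E)\Psi_\delta+O_p(n^{-1})=\E_n[\Psi]-D\delta+O_p(n^{-1}).
\]
Differencing gives the first claim, and the third follows. Given observation $i$, $\widehat\Psi_i$ is a mean of $n-1$ independent vectors of norm at most one, with expectation $\Psi_\delta$. This gives the second claim.
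\end{proof}

\paragraph{Conclusion:} Put $N:=(\Sigma+\lambda\mathrm I)^{-1/2}$ and $\varrho:=(n\lambda)^{-1/2}$, so that $d\varrho\to0$. Then $\|N\Psi\|^2\le1/\lambda$ and $\E\|N\Psi\|^2\le d$. Also $\|ND\|\le C$, since $|w^\top D\tau|\le(w^\top\Sigma w)^{1/2}\|\tau^\top\ell\|_2$. In particular, $\I_n$ is bounded.

The squared Frobenius norm of $N(\E_n[\Psi\Psi^\top]-\Sigma)N$ has expectation at most $\E\|N\Psi\|^4/n\le d\varrho^2$. Hence $\|N\E_n[\Psi\Psi^\top]N\|=O_p(1)$. By Lemma~\ref{l:exp} and the Cauchy--Schwarz inequality, replacing $\Psi$ by $\widehat\Psi$ changes this matrix by $O_p(\varrho)$. Therefore
\begin{gather*}
N(\widehat\Sigma+\lambda\mathrm I)N=\mathrm I+O_p(\sqrt d\varrho),\qquad N\widehat D=ND+O_p(\varrho),\\
\sqrt nN\{\widehat m(\check\theta)+\widehat D(\check\theta-\theta_n)\}=\sqrt nN\E_n[\Psi]+O_p(\varrho),\qquad \sqrt nN\E_n[\Psi]=O_p(\sqrt d).
\end{gather*}
Substitute these into $\widehat\I_n$ and into the identity
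\[
\widehat\theta_n-\theta_n=\widehat\I_n^{-1}\widehat D^\top(\widehat\Sigma+\lambda\mathrm I)^{-1}\{\widehat m(\check\theta)+\widehat D(\check\theta-\theta_n)\}.
\]
As $\I_n^{-1}$ is bounded for large $n$ by Lemma~\ref{l:pilot}, part (a) follows with remainder $O_p(d\varrho)$. The summand $D^\top N^2\Psi$ has mean zero, variance at most $\I_n$, and norm at most $C\lambda^{-1/2}=o(\sqrt n)$. The Lindeberg--Feller theorem and Lemma~\ref{l:pilot} give part (b). \qed

\section{Proof of Proposition~\ref{p:fixed}}

The upper bound follows by applying Theorem~\ref{th:norm}(b) to nearly least favourable sequences with $r_n\downarrow0$. For the lower bound, fix $r>0$ and a small $\varepsilon>0$. Put $\tau:=\I(P)^{-1}c$ and $x:=X\tau$.

\textbf{Step 1: discretisation.} Approximate the $L^1$-valued map $s\mapsto f_s$ by a simple function. This gives a finitely valued function $A$ of $S$ such that $x$ is within $\varepsilon$ of a function $x_A$ of $A$, and $f_S$ is within $\varepsilon$ of a function of $A$ in mean $L^1$ distance. Next choose a finitely valued function $K$ of $V$ with two properties. On each cell of $K$, each probability $P(A=j\mid V)$ is either always zero or always positive. In addition, $\E\sum_j|P(A=j\mid V)-P(A=j\mid K)|\le\varepsilon$. Discard null cells. Let $f_{AK}$ and $f_K$ be the densities of $U$ given $(A,K)$ and given $K$.

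Define $P^1$ by reweighting the law of $S$ with $P(A\mid K)/P(A\mid V)$ and drawing $U$ from $f_{AK}$. The laws of $V$ and of $(A,K,U)$ are unchanged, $(A,U)$ depends on $V$ only through $K$, and $P^1$ is within $3\varepsilon$ of $P$ in $L^1$. Under $P$,
\[
(f_{AK}'/f_{AK})(U)=\E\big[(f_S'/f_S)(U)\mid A,K,U\big],
\]
so the Fisher information of $f_{AK}$ is at most $B_0$. Bilinearity gives $\omega(f_k,f_l)=0$ for all cells $k,l$ of $K$. Thus $P^1\in\mathcal P_{B_0}$.

\textbf{Step 2: a direction satisfying \eqref{e:PM} to first order.} Let $\ell_1:=-x_A(f_{AK}'/f_{AK})(U)$. Let $\Pi_K$ be the projection on the finite-dimensional space $\M_K\subset\M$ generated by kernels depending only on $(K,K^\dagger)$. The last display gives $\|\Pi_K\ell_1\|_2\le\|\Pi\tau^\top\ell\|_2+\varepsilon\sqrt B$.

The residual $\ell_1-\Pi_K\ell_1$ is orthogonal to $\M_K$ and to functions of $K$. By (F3), it is within $\varepsilon$ of a function $\nu(A,K,U)$ that has the same two properties and is smooth and compactly supported in $u$. Put $g_k(u):=\E[f_{AK}(u)\nu(A,K,u)\mid K=k]$. The two properties say that
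\[
\int g_k=0\qquad\text{and}\qquad\omega(g_k,f_l)+\omega(f_k,g_l)=0 .
\]

\textbf{Step 3: an exact submodel.} It remains to cancel the second-order terms $\Omega_{kl}:=\omega(g_k,g_l)$. Take disjoint bounded open intervals $O_k$ on which $\nu$ vanishes. The form $\omega$ is non-degenerate on the infinite-dimensional space of functions in $C_c^\infty(O_k)$ with integral zero. It therefore cannot vanish identically on a subspace of finite codimension. Hence that space contains $\alpha_k,\beta_k$ that are $\omega$-orthogonal to every $f_l$ and satisfy $\omega(\alpha_k,\beta_k)=1$. Their primitives are supported in $O_k$, so they are also $\omega$-orthogonal to every $g_l$, and to $\alpha_l,\beta_l$ for $l\ne k$.

For $\rho>0$, let $P^{\rho,t}$ have the following density relative to the product of the $P^1$-law of $S$ and Lebesgue measure:
\[
f_{AK}(1-t\nu)+\rho\alpha_K+\frac{t^2}{2\rho}\sum_l\Omega_{Kl}\beta_l .
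\]
On the cell $K=k$, the density of $U$ given $V$ is $f_k^t:=f_k-tg_k+\rho\alpha_k+(t^2/2\rho)\sum_l\Omega_{kl}\beta_l$, and
\[
\omega(f_k^t,f_l^t)=t^2\Omega_{kl}+\tfrac12t^2(\Omega_{lk}-\Omega_{kl})=0 .
\]
Thus \eqref{e:PM} holds exactly. All perturbations are supported on a compact set, where the finitely many $f_{AK}$ are bounded below. Taking $\varepsilon$, then $\rho$, then $|t|$ small, the pair $(\theta_o+t\tau,P^{\rho,t})$ lies in $\Theta\times\mathcal P_B$ and within distance $r$ of $(\theta_o,P)$.

The density of the data is a location family with finite Fisher information, multiplied by a factor $1-t\nu+O(t^2)$. It is therefore differentiable in quadratic mean at $t=0$, with score $-x(f_{AK}+\rho\alpha_K)'/(f_{AK}+\rho\alpha_K)-\nu$. For small $\rho$, the norm of this score is at most
\[
\|\ell_1-\nu\|_2+C\varepsilon\le(\tau^\top\I(P)\tau)^{1/2}+C\varepsilon .
\]
Apply (F4) and let $\varepsilon\downarrow0$, noting that $(c^\top\tau)^2/\tau^\top\I(P)\tau=c^\top\I(P)^{-1}c$. \qed

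\section{Proof of Theorem~\ref{th:env}}

Let $F$ be the distribution function of $U$ and $G:=F-1/2$.

\textbf{Part (a):} Since $G_v=G$, each $\psi_a$ has the form $b(V)G(U)$ with $\E b=0$. Every bounded $b$ of mean zero arises, from $a=b\wedge1$. The claim follows from $\E G(U)^2=1/12$ and $\E[\ell G(U)\mid V]=\E[X^\top f(U)\mid V]$.

\textbf{Part (b):} The score under $P_j$ is $\ell-X^\top\partial_ur_j/(1+r_j)$, which tends to $\ell$ uniformly. The lower bound follows from (F1) and (F2). For the upper bound, take $\eta\in C_c^\infty(0,1)$ and put
\[
\nu_j:=\frac{\partial_u\{\eta(F)(1+r_j)\}}{f\,(1+r_j)} .
\]
Then $\nu_j\to\eta'(F)$ uniformly. Under $P_j$, integration by parts and antisymmetry give
\[
\E[\psi_a\nu_j]=-\iiint a(v,v^\dagger)\,\eta(F(u))f(u)\{1+r_j(v,u)\}\{1+r_j(v^\dagger,u)\}\,du\,d\mu\,d\mu=0 .
\]
Elements of $\M$ are functions of $(V,U)$, and the law of $S$ given $(V,U)$ is the same under $P_j$ and $P$. Hence
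\[
\limsup_j\tau^\top\I(P_j)\tau\le\big\|\E[\tau^\top\ell\mid V,U]-\eta'(F(U))\big\|_2^2 .
\]
The variables $\eta'(F(U))$ are dense among centred functions of $U$, so the infimum over $\eta$ is $\tau^\top\I_{\rm ind}\tau$.

\textbf{Part (c):} The score $\ell_{\rm ind}$ has mean zero given $V$ and given $U$. It is therefore within $\varepsilon$ in $L^2(P)$ of some $\zeta=\sum_{k\le m}b_k(V)\eta_k(F(U))$, where the $b_k$ are bounded, centred and $\R^p$-valued, and the $\eta_k\in C_c^\infty(0,1)$ have integral zero.

One may further assume that $\Omega_{kl}:=\int\eta_k\eta_l'$ vanishes for all $k,l$. To see this, fix $\alpha,\beta\in C_c^\infty(0,1)$ with zero integrals and $\int\alpha\beta'=1$. By affine changes of variable, place copies $\alpha_k,\beta_k$ in disjoint short intervals that avoid the supports of all $\eta_l$. Then $\int\alpha_k\beta_k'=1$. Replacing $\eta_k$ by $\eta_k+\alpha_k+\frac12\sum_l\Omega_{kl}\beta_l$ turns $\Omega_{kl}$ into $\Omega_{kl}+\frac12(\Omega_{lk}-\Omega_{kl})=0$. The change in $L^2$ tends to zero with the lengths of the intervals.

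Since $V$ has infinite support, there are bounded orthonormal functions $c_1,\ldots,c_m$ of $V$ that are orthogonal to constants and to all coordinates of the $b_k$. Tilt $P$ by $1+r$, where $r:=\rho\sum_kc_k(V)\eta_k'(F(U))$. The tilted law has
\[
G_v=G+\rho\sum_kc_k(v)\,\eta_k(F).
\]
It satisfies $\int G_{v^\dagger}\,dG_v=0$, because $\int\eta_k=0$ and $\Omega=0$. So \eqref{e:PM} holds, and the approach is smooth as $\rho\downarrow0$. Under the tilted law, $\E[c_k(V)G_V(u)]=\rho\eta_k(F(u))$ and $\E[b_k(V)G_V(u)]=0$. The vector of kernels $a=\rho^{-1}\sum_kb_k\wedge c_k$ thus has $\psi_a=\zeta$. By (F2), the lower limit of the information in direction $\tau$, as $\rho\downarrow0$, is at least
\[
2\E[(\tau^\top\zeta)(\tau^\top\ell_{\rm ind})]-\E(\tau^\top\zeta)^2\ge\tau^\top\I_{\rm ind}\tau-\varepsilon^2\|\tau\|^2 .
\]
A diagonal sequence with $\varepsilon\downarrow0$, together with part (b), completes the proof. \qed

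\section{Proof of Theorem~\ref{th:adapt}}

Here $G_S(u)=G(u/\sigma)$. Let $P_U$ be the law of $U$, which is symmetric.

\begin{lemma}\label{l:dense}
The functions $u\mapsto\E[c(S)G_S(u)]$, with $c$ bounded, are dense among the odd functions in $L^2(P_U)$.
\end{lemma}

\begin{proof}
Let an odd $g$ be orthogonal to all of them, and let $\nu$ be the finite signed measure $g\,dP_U$ on $(0,\infty)$. Then $H(z):=\int2G(u/z)\,d\nu(u)$ vanishes on the support of $\sigma$, which has an accumulation point in $(0,\infty)$. By Assumption~\ref{a:scale}(b), $H$ is holomorphic on a sector, so $H\equiv0$.

For $z>0$, $2G(u/z)=\mathbb P(\log u-\log|\epsilon|\ge\log z)$. Hence the image of $\nu$ under the logarithm has zero convolution with the law of $-\log|\epsilon|$. That law has Fourier transform $\E|\epsilon|^{-\mathrm it}$. Since $f$ is bounded, $\E|\epsilon|^{-z}$ is holomorphic on $0<\operatorname{Re}z<1$ and continuous up to $\operatorname{Re}z=0$, and it equals one at $z=0$. By the reflection principle, it cannot vanish on an interval of the imaginary axis. The Fourier transform of the image of $\nu$ therefore vanishes on a dense set, and $\nu=0$.
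\end{proof}

Put $\ell^*:=(X-\bar X)^\top\varphi(U/\sigma)/\sigma$. Formula \eqref{e:jac}, with a constant in place of $X$, shows that $\varphi(U/\sigma)/\sigma$ is orthogonal to $\M$. So $\Pi\ell=\Pi\ell^*$, and $\I_\gamma^*-\I(P_\gamma)=\var(\ell^*-\Pi\ell^*)$. It remains to show that $\tau^\top\ell^*\in\M$ if and only if $\beta(T):=\E[(X-\bar X)\tau\mid T]$ vanishes. The latter is equivalent to constancy of $\E[X\tau\mid T]$.

\textbf{Sufficiency:} Let $b:=(X-\bar X)\tau\,q(T)$ with $q$ bounded. Then $\E[b\,G_S(u)]=0$, so $\psi_{b\wedge c}(s,u)=b(s)\E[c\,G_S(u)]$. By Lemma~\ref{l:dense}, $\M$ contains $(X-\bar X)\tau\,q(T)g(U)$ for every bounded odd $g$. The products $q(T)g(U)$ span a dense subspace of the square-integrable functions of $(T,U)$ that are odd in $U$, and $\varphi(U/\sigma)/\sigma$ is such a function. As $X$ is bounded, $\tau^\top\ell^*\in\M$.

\textbf{Necessity:} Define $(\Lambda\psi)(u):=\int\psi(s,u)G_s(u)\,d\mu(s)$. By antisymmetry, $\Lambda\psi_a=0$. The densities $f_s$ are uniformly bounded below on compact sets, so $\Lambda$ is continuous from $L^2(P_\gamma)$ to $L^2_{\rm loc}(\R)$, and it vanishes on $\M$. If $\tau^\top\ell^*\in\M$, setting $u=e^r$ gives
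\[
\E\big[\beta(T)\sigma^{-5/2}k(r-\gamma T)\big]=0\quad\text{for a.e. }r,\qquad k(r):=e^{-3r/2}\varphi(e^r)G(e^r).
\]
The function $k$ is non-zero, and $|k(r)|\le Ce^{-|r|/2}$ by Assumption~\ref{a:scale}(a). Its Fourier transform is thus non-zero on an open set. The display convolves $k$ with a compactly supported signed measure, whose Fourier transform is entire and must vanish on that set. The measure is therefore zero, and so is $\beta(T)$. \qed

\section{Proof of Theorem~\ref{th:stair}}

Write $\gamma=\gamma_n$. The $e_k$ are odd and smooth, and $\partial_r^kG(ue^r)=e_k(ue^r)$. They are bounded, by Assumption~\ref{a:scale}(b) and Cauchy's estimates. So are their derivatives, since $e_k'=e_{k+1}/u$ away from zero. They are linearly independent: otherwise the integrable function $e_1(e^r)$ would solve a linear differential equation with constant coefficients, and its Fourier transform would vanish. By Taylor's formula, for each $k$,
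\begin{equation}\label{e:taylor}
G_S(u)=\sum_{i=0}^k\frac{(-\gamma T)^i}{i!}\,e_i(u)+O(\gamma^{k+1})\quad\text{uniformly in }(S,u).
\end{equation}

Fix $\tau$, and put $x:=X\tau$ and $x_{(k)}:=X_{(k)}\tau$. Let $\pi_k$ be the projection of $\varphi$ on the span of $e_0,\ldots,e_k$ in $L^2(f)$, with $\pi_{-1}:=0$. Define
\[
\zeta^*:=\sum_{k=0}^Jx_{(k)}\,(\pi_k-\pi_{k-1})(U).
\]
The increments $\pi_k-\pi_{k-1}$ are orthogonal. Writing $\E_0$ for expectation under $P_0$, it follows that
\begin{equation}\label{e:zeta}
\E_0[\zeta^*x\varphi(U)]=\E_0[\zeta^{*2}]=\tau^\top\I^{[J]}\tau .
\end{equation}

\subsection{Attainment}

\begin{lemma}\label{l:up}
Suppose Assumption~\ref{a:tune} holds, $\lambda_n=o(\gamma^{2J})$, and $P_n\in\mathcal P_B$ satisfies $d_H(P_n,P_\gamma)=O(n^{-1/2})$. Then $\liminf\tau^\top\I_n\tau\ge\tau^\top\I^{[J]}\tau$.
\end{lemma}

\begin{proof}
In $\zeta^*$, the coefficient of $e_k$ is a combination of $x_{(k)},\ldots,x_{(J)}$, so it is orthogonal to $1,\ldots,T^k$. By (F3), $\zeta^*$ can be approximated arbitrarily well in $L^2(P_0)$ by $\zeta=\sum_{k\le J}b_k(S)e_k(U)$, with $b_k\in\mathcal B$ and $\E_0[b_kT^i]=0$ for $i\le k$. Since $T$ has infinite support, (F3) also provides $c_k\in\mathcal B$ with $\E_0[c_kT^i]=0$ for $i<k$ and $\E_0[c_kT^k]=(-1)^kk!$. By \eqref{e:taylor}, under $P_\gamma$,
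\[
\E[c_kG_S(u)]=\gamma^ke_k(u)+O(\gamma^{k+1}),\qquad \E[b_kG_S(u)]=O(\gamma^{k+1}).
\]
Take $a:=\sum_{k\le J}\gamma^{-k}b_k\wedge c_k$. Under $P_\gamma$, $\psi_a=\zeta+O(\gamma)$ uniformly. By (F1), passing to $P_n$ adds $O(\gamma^{-J}n^{-1/2})=o(1)$. For large $n$, $a=w^\top\ba$ with $\|w\|=O(\gamma^{-J})$, so $\lambda\|w\|^2\to0$.

The scores are bounded in $L^2(P_n)$, the functions $\zeta$ and $\partial_u\zeta$ are bounded, and $d_H(P_n,P_0)\to0$. Integrating by parts twice,
\[
\E_{P_n}[\psi_a\tau^\top\ell]=\E_{P_n}[x\,\partial_u\zeta]+o(1)\to\E_0[\zeta x\varphi(U)],\qquad \E_{P_n}\psi_a^2\to\E_0\zeta^2 .
\]
Insert this $w$ in (F2), let $\zeta\to\zeta^*$, and use \eqref{e:zeta}.
\end{proof}

\subsection{The lower bound}

\begin{lemma}\label{l:low}
For each $\varepsilon>0$ there are laws $P_{n,t}$, $t\in\R$, with the following properties. For each $t$ and all large $n$, $P_{n,t}\in\mathcal P_B$ and $d_H(P_{n,t},P_\gamma)\le C_\varepsilon(1+|t|)/\sqrt n$. The experiments generated by $(\theta_o+t\tau/\sqrt n,P_{n,t})$ satisfy the expansion in (F4), with $\sqrt i\le(\tau^\top\I^{[J]}\tau)^{1/2}+\varepsilon$.
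\end{lemma}

\begin{proof}
\textbf{Step 1: the direction.} Let $\xi_0,\ldots,\xi_J$ be the orthonormal polynomials in $T$. Put $x_j:=\E[x\xi_j]$ for $j\le J$, and set $\xi_{J+1}:=x_{(J)}$ and $x_{J+1}:=1$. Then $x=\sum_jx_j\xi_j$ and $x_{(k)}=\sum_{j>k}x_j\xi_j$, so
\[
x\varphi-\zeta^*=\sum_{j=0}^{J+1}\xi_j\,x_j(\varphi-\pi_{j-1}).
\]
The function $\varphi-\pi_{j-1}$ is odd and orthogonal to $e_0,\ldots,e_{j-1}$ in $L^2(f)$. By (F3), there are odd $g_j\in C_c^\infty(\R)$ such that
\begin{equation}\label{e:gj}
\int g_je_k=0\ \text{ for }k<j,\qquad \Big\|x\varphi-\sum_j\xi_jg_j/f-\zeta^*\Big\|_{L^2(P_0)}\le\varepsilon .
\end{equation}
Choose a bounded symmetric open interval $O$ that contains their supports and on which $e_0,\ldots,e_J$ are linearly independent.

\textbf{Step 2: removing the undetectable terms.} Let $r_s$ be the remainder in \eqref{e:taylor} for $k=J$. It is odd, and its first two derivatives in $u$ are also $O(\gamma^{J+1})$ on compact sets. Let $\chi\in C_c^\infty(\R)$ be even and equal to one on $O$, and put
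\[
G_s^\circ:=G_s-\chi r_s,\qquad f_s^\circ:=\partial_uG_s^\circ .
\]
For large $n$, $f_s^\circ$ is an even positive density, and $f_s^\circ/f_s=1+O(\gamma^{J+1})=1+O(n^{-1/2})$ uniformly. Expanding powers of $T$ in the $\xi_k$ gives, on $O$,
\[
G_s^\circ=\sum_{k=0}^J\gamma^k\xi_k(s)\,e_k^\gamma,\qquad e_k^\gamma:=\sum_{i=k}^J\frac{(-1)^i\gamma^{i-k}}{i!}\,\E[T^i\xi_k]\,e_i .
\]
As $\gamma\to0$, $e_k^\gamma$ tends to a non-zero multiple $e_k^0$ of $e_k$.

\textbf{Step 3: an exact submodel.} For $j,k\le J$, let $m_{jk}:=\int g_je_k^0$, which vanishes for $k<j$. There are odd $g_j^\gamma\in C_c^\infty(O)$, converging to $g_j$ with all derivatives, such that
\[
\int g_j^\gamma e_k^\gamma=\begin{cases}m_{jk},&k\ge j,\\ \gamma^{j-k}m_{kj},&k<j.\end{cases}
\]
Indeed, add to $g_j$ a combination of fixed odd functions in $C_c^\infty(O)$ that are dual to $e_0^0,\ldots,e_J^0$. The coefficients solve a linear system whose matrix tends to the identity and whose right-hand side tends to zero. Set $g_{J+1}^\gamma:=g_{J+1}$, which by \eqref{e:gj} is orthogonal to every $e_k^\gamma$. With $g_s:=\sum_{j\le J+1}\xi_j(s)g_j^\gamma$,
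\[
\int g_sG_{s^\dagger}^\circ=\sum_{j,k\le J}\gamma^{\max(j,k)}\,m_{\min(j,k),\max(j,k)}\,\xi_j(s)\,\xi_k(s^\dagger),
\]
which is symmetric in $(s,s^\dagger)$.

Let $P_{n,t}$ keep the law of $S$ and give $U$ the conditional density $f_s^t:=f_s^\circ-tg_s/\sqrt n$. The form $\omega$ vanishes on pairs of even functions and on pairs of odd functions. Therefore
\[
\omega(f_s^t,f_{s^\dagger}^t)=-\frac{2t}{\sqrt n}\Big(\int g_sG_{s^\dagger}^\circ-\int g_{s^\dagger}G_s^\circ\Big)=0,
\]
and \eqref{e:PM} holds exactly. The difference $f_s^t-f_s$ is supported on a fixed compact set and is $O((1+|t|)/\sqrt n)$ together with its derivative. This gives positivity and the bound on $d_H$. It also shows that the Fisher information of $f_s^t$ tends to $I_f<B$ uniformly in $s$.

\textbf{Step 4: local asymptotic normality.} Given $S=s$, the variable $Y-X\theta_o$ has density $p_{n,t}(u)=f_s^t(u-tx/\sqrt n)$. Dilation is continuous in $L^2(\R)$, so $\sqrt{f_s^t}$ and its derivative converge in $L^2(\R)$ to $\sqrt f$ and its derivative, uniformly in $s$. Continuity of translation then gives, in $L^2(\mu\otimes du)$,
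\[
\sqrt{p_{n,0}}\to\sqrt f,\qquad \sqrt n\big(\sqrt{p_{n,t}}-\sqrt{p_{n,0}}\big)\to\frac t2\,\dot\ell\sqrt f,\qquad \dot\ell:=x\varphi-\sum_j\xi_jg_j/f .
\]
Put $i:=\E_0\dot\ell^2$ and $W_{n,t}:=2(\sqrt{p_{n,t}/p_{n,0}}-1)$. Under $p_{n,0}$, these limits imply that $nW_{n,t}^2$ is uniformly integrable, and that
\[
n\E W_{n,t}^2\to t^2i,\qquad n\E W_{n,t}\to-t^2i/4,\qquad n\E(W_{n,t}-tW_{n,1})^2\to0 .
\]
Expand the log-likelihood ratio $2\sum\log(1+W_{n,t}/2)$ to second order, as in \citet[Theorem~7.2]{vdV}. This yields the expansion in (F4), with $\Delta_n$ the centred sum of the $W_{n,1}$. The bound on $i$ follows from \eqref{e:zeta} and \eqref{e:gj}.
\end{proof}

\paragraph{Conclusion:} Apply Theorem~\ref{th:norm}(b), with $P=P_0$, to a nearly least favourable sequence in the neighbourhoods of radius $M/\sqrt n$. Lemma~\ref{l:up} gives $\I_\infty\succeq\I^{[J]}$, which proves part (b). Since $n\gamma^{2J}\to\infty$, admissible tuning sequences exist: take $\lambda_n=d_n^3/n$ with $d_n\to\infty$ slowly enough. This gives ``$\le$'' in part (a). For ``$\ge$'', apply (F4) to the experiments of Lemma~\ref{l:low} with $\tau=(\I^{[J]})^{-1}c$. Every finite set of values of $t$ is covered once $M$ is large. Letting $\varepsilon\downarrow0$ completes the proof. \qed

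\begin{thebibliography}{99}
\small
\bibitem[Andrews and Guggenberger(2019)]{AG} Andrews, D.~W.~K. and P.~Guggenberger (2019). Identification- and singularity-robust inference for moment condition models. \emph{Quantitative Economics} 10, 1703--1746.
\bibitem[Bickel(1982)]{Bi} Bickel, P.~J. (1982). On adaptive estimation. \emph{Annals of Statistics} 10, 647--671.
\bibitem[Brown and Hettmansperger(2002)]{BH} Brown, B.~M. and T.~P. Hettmansperger (2002). Kruskal--Wallis, multiple comparisons and Efron dice. \emph{Australian and New Zealand Journal of Statistics} 44, 427--438.
\bibitem[Carrasco and Florens(2000)]{CF} Carrasco, M. and J.-P. Florens (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16, 797--834.
\bibitem[Chamberlain(1987)]{Ch} Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics} 34, 305--334.
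\bibitem[Cragg(1983)]{Cr} Cragg, J.~G. (1983). More efficient estimation in the presence of heteroscedasticity of unknown form. \emph{Econometrica} 51, 751--763.
\bibitem[Hodges and Lehmann(1963)]{HL} Hodges, J.~L. and E.~L. Lehmann (1963). Estimates of location based on rank tests. \emph{Annals of Mathematical Statistics} 34, 598--611.
\bibitem[Honor\'e and Powell(1994)]{HP} Honor\'e, B.~E. and J.~L. Powell (1994). Pairwise difference estimators of censored and truncated regression models. \emph{Journal of Econometrics} 64, 241--278.
\bibitem[Jaeckel(1972)]{Ja} Jaeckel, L.~A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. \emph{Annals of Mathematical Statistics} 43, 1449--1458.
\bibitem[Lewbel(2012)]{Le} Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. \emph{Journal of Business and Economic Statistics} 30, 67--80.
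\bibitem[Manski(1984)]{Ma} Manski, C.~F. (1984). Adaptive estimation of non-linear regression models. \emph{Econometric Reviews} 3, 145--194.
\bibitem[Mesters et~al.(2026)]{Me} Mesters, G., A.~Ribot, A.~Seigal and P.~Zwiernik (2026). Causal discovery under mean independence and linearity. arXiv:2605.04381.
\bibitem[Newey(1988)]{Ne} Newey, W.~K. (1988). Adaptive estimation of regression models via moment restrictions. \emph{Journal of Econometrics} 38, 301--339.
\bibitem[Newey and Powell(1990)]{NP} Newey, W.~K. and J.~L. Powell (1990). Efficient estimation of linear and type I censored regression models under conditional quantile restrictions. \emph{Econometric Theory} 6, 295--317.
\bibitem[Poirier(2017)]{Po} Poirier, A. (2017). Efficient estimation in models with independence restrictions. \emph{Journal of Econometrics} 196, 1--22.
\bibitem[Sz\'ekely et~al.(2007)]{SRB} Sz\'ekely, G.~J., M.~L. Rizzo and N.~K. Bakirov (2007). Measuring and testing dependence by correlation of distances. \emph{Annals of Statistics} 35, 2769--2794.
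\bibitem[Thas et~al.(2012)]{Th} Thas, O., J.~De Neve, L.~Clement and J.-P. Ottoy (2012). Probabilistic index models. \emph{Journal of the Royal Statistical Society B} 74, 623--671.
\bibitem[Tsyawo and Soale(2021)]{TS} Tsyawo, E.~S. and A.-N. Soale (2021). A distance covariance-based estimator. arXiv:2102.07008, revised version.
\bibitem[van der Vaart(1998)]{vdV} van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[van der Vaart and Wellner(1996)]{VW} van der Vaart, A.~W. and J.~A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem[Vermeulen et~al.(2023)]{Ve} Vermeulen, K., J.~De Neve, G.~Amorim, O.~Thas and S.~Vansteelandt (2023). Semiparametric estimation of probabilistic index models: efficiency and bias. \emph{Statistica Sinica} 33, 1003--1024.
\end{thebibliography}

\end{document}
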